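\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Rad}{\mathcal{R}}
\newcommand{\Prob}{\mathcal{P}}
\newcommand{\Law}{\mathbb{L}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{On the Convex Subsets of Push-Forward Constraints:\\ Sharp Criteria Without Moment Assumptions}
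\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The maps that push a probability measure $P$ forward to a probability measure $Q$ are the exact solutions of generative modeling and the feasible points of Monge's problem. De Lara, Deronzier, Gonz\'alez-Sanz, and Foy proved that, when $Q$ has a finite second moment, this set contains no segment, so that it is trivial or nonconvex. They asked whether the moment assumption is needed. We replace it by necessary and sufficient conditions. First, among the maps that merely reproduce the law of the Euclidean norm under $Q$, we compute the supremum of the Jensen gap of the norm over all segments. In dimension at least two, it equals the binary entropy times $\operatorname{ess\,liminf}_{r\to\infty} r^2q(r)$, where $q$ is the radial density of $Q$, and segments exist exactly when this quantity is positive. Second, real-valued transport maps contain a segment exactly when $Q$ dominates a positive multiple of the Cauchy law, and the mass moved along a segment is always a mixture of Cauchy laws. These results also settle the case of rotation-invariant targets and of product targets in every dimension. Third, the whole set of transport maps is trivial or nonconvex for all $P$ and $Q$, which answers the question above.
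\end{abstract}

\textbf{Keywords:} push-forward, convexity, transport maps, Cauchy distribution, heavy tails, generative modeling

\section{Introduction}

Interpolating between two models that generate the same distribution usually changes that distribution. The known explanation is that averaging reduces the variance, which says nothing when the variance is infinite. This article gives an explanation that needs no moments: \emph{a distribution can be preserved along a segment of models only if it has a density bound from below of Cauchy type.}

For Borel probability measures $P$ on $\R^d$ and $Q$ on $\R^p$, let $\T(P,Q)$ be the set of \emph{transport maps}, that is, of measurable $f:\R^d\to\R^p$ whose push-forward $f_\sharp P:=P\circ f^{-1}$ equals $Q$. The main theorem of \citet[Section 3.1]{delara} states that if $\int\norm{\cdot}^2\dd Q<\infty$, then the maps $f$ with $\int\norm{f}^2\dd P=\int\norm{\cdot}^2\dd Q$ form a set with no convex subset of more than one element. The same then holds for $\T(P,Q)$, which is in particular empty, a singleton, or nonconvex. The necessity of the moment assumption is left open there.

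Some assumption is needed to exclude segments, since convex combinations of independent standard Cauchy variables are standard Cauchy. This remains true for various dependent families \citep{pitman,letac,drton,pillai}. In the converse direction, \citet{vanassche} showed that a point drawn uniformly between two \emph{independent} variables of law $Q$ has law $Q$ only if $Q$ is a Cauchy law or a Dirac mass. Two transport maps, however, can have any dependence. To our knowledge, the laws that can be preserved along a segment under arbitrary dependence have not been identified, even on the real line.

We obtain three results. The first one, like the theorem of \citet{delara}, uses only the norm of the maps. Let $q$ be the density of the absolutely continuous part of $\norm{\cdot}_\sharp Q$, and let $\tau(Q)$ be the essential lower limit of $r^2q(r)$ at infinity. If $f\neq g$ and the norm of every convex combination of $f$ and $g$ has law $\norm{\cdot}_\sharp Q$, then for $0<t<1$
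\[
0<\int\big((1-t)\norm{f}+t\norm{g}-\norm{(1-t)f+tg}\big)\,\dd P\le\Big(t\log\frac1t+(1-t)\log\frac1{1-t}\Big)\tau(Q).
\]
Hence $\tau(Q)=0$ excludes segments. This condition holds when $Q$ has a finite first moment, and also for many laws with arbitrarily heavy tails. For $p\geq2$, the upper bound is optimal for every $Q$, so the condition is necessary as well. The second result is a complete description for $p=1$: a nonempty $\T(P,Q)$ contains a segment if and only if $Q$ dominates a positive multiple of the Cauchy law. The third result states that $\T(P,Q)$ is empty, a singleton, or nonconvex, with no assumption on $P$ or $Q$.

\paragraph{Outline} The sections are arranged in the following way.
\begin{itemize}
\item Section~\ref{sec:prelim} fixes the notation and gathers three elementary lemmas.
\item Section~\ref{sec:shape} characterizes the existence of segments among radial-matching maps (Section~\ref{sec:radial}) and among real-valued transport maps (Section~\ref{sec:real}). It then removes the moment assumption from the nonconvexity of $\T(P,Q)$ (Section~\ref{sec:whole}).
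\item Section~\ref{sec:learning} draws the consequences for losses in generative modeling.
\item Appendix~\ref{sec:appendix} proves a classical decomposition into Cauchy densities.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

This section defines the objects of the paper and the tools used to build segments of maps.

\subsection{Notations and definitions}

Let $d,p\geq1$. We write $\G$ for the Borel maps from $\R^d$ to $\R^p$, $\Prob(\R^d)$ for the Borel probability measures on $\R^d$, $\norm{\cdot}$ for the Euclidean norm, and $\Law(X)$ for the law of a random vector $X$. All measures are nonnegative. A measure is \emph{continuous} if it has no atoms, $\mu|_A$ is the restriction of $\mu$ to $A$, and $\nu\le\mu$ means that $\nu(A)\le\mu(A)$ for every Borel set $A$. Throughout, $P\in\Prob(\R^d)$ and $Q\in\Prob(\R^p)$, and \emph{maps that agree $P$-almost everywhere are identified}.

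For $f,g\in\G$, we set $f_t:=(1-t)f+tg$ and $[f,g]:=\{f_t\mid 0\le t\le1\}$. A subset of $\G$ is \emph{nowhere convex} if it contains no segment $[f,g]$ with $f\neq g$. Equivalently, each of its subsets is empty, a singleton, or nonconvex. The \emph{Jensen gap} of the pair $(f,g)$ at $t\in(0,1)$ is
\[
J_t(f,g):=\int\big((1-t)\norm{f}+t\norm{g}-\norm{f_t}\big)\,\dd P\in[0,+\infty].
\]
Its integrand is nonnegative, so no moment is needed to define it. The \emph{binary entropy} is $H(t):=-t\log t-(1-t)\log(1-t)$, with natural logarithms.

The \emph{radial law} of $Q$ is $\mu_Q:=\norm{\cdot}_\sharp Q$. With $q$ the density of its absolutely continuous part, we define
\[
\tau(Q):=\lim_{R\to\infty}\ \essinf_{r>R}\ r^2q(r)\in[0,+\infty].
\]
Thus $\tau(Q)$ is the supremum of the $c\geq0$ such that $\mu_Q\geq c\,r^{-2}\ind{r>R}\,\dd r$ for some $R>0$.

For $a\in\R$ and $b>0$, the Cauchy law $\kappa_{a,b}$ has density $b/(\pi(b^2+(y-a)^2))$, and $\kappa:=\kappa_{0,1}$. A measure $\mu$ on $\R$ has a \emph{Cauchy minorant} if $\mu\geq c\kappa$ for some $c>0$. The ratio of any two Cauchy densities is bounded, so $\kappa$ can be replaced by any $\kappa_{a,b}$ in this definition.

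\subsection{Push-forward calculus along segments}

The first lemma turns joint laws into maps. We will apply it with $N$ equal to the identity or to the norm.

\begin{lemma}[realization of joint laws]\label{lem:realize}
The following statements hold.
\begin{itemize}
\item[(i)] If $\alpha$ and $\eta$ are finite measures of equal mass on Euclidean spaces and $\alpha$ is continuous, then some Borel map pushes $\alpha$ forward to $\eta$.
\item[(ii)] Let $h\in\G$, let $N:\R^p\to\R^k$ be Borel, and set $\mu:=(N\circ h)_\sharp P$. Let $\eta$ be a measure on $\R^p\times\R^p$ whose image under $(y,z)\mapsto N((1-t)y+tz)$ is the same continuous measure $\nu\le\mu$ for all $t\in[0,1]$. Then there exist $f,g\in\G$ such that $(N\circ f_t)_\sharp P=\mu$ for all $t\in[0,1]$, and such that $(f,g)_\sharp P$ is the sum of $\eta$ and a measure carried by the diagonal.
\end{itemize}
\end{lemma}

\begin{proof}
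(i) We may assume that both masses equal one. Every continuous probability measure on a standard Borel space is sent to the uniform law on $[0,1]$ by a Borel isomorphism \citep[Theorem 17.41]{kechris}. Apply this to $\alpha$ and to the product of $\eta$ with the uniform law, then project on the first factor.

(ii) Let $S$ be the countable set of atoms of $\mu$, and let $A:=\{N\circ h\notin S\}$. The measure $P|_A$ is continuous, and its image under $N\circ h$ is $\mu|_{S^c}$. Since $\nu$ is continuous, $\nu=w\,\mu|_{S^c}$ for a Borel function $0\le w\le1$. Set $\beta:=(1-w\circ N)\,h_\sharp(P|_A)$, so that $N_\sharp\beta=\mu|_{S^c}-\nu$. The measure $\eta+(\mathrm{Id},\mathrm{Id})_\sharp\beta$ has mass $P(A)$. On $A$, take for $(f,g)$ a map pushing $P|_A$ forward to this measure. Outside $A$, take $f=g=h$. Then $(N\circ f_t)_\sharp P=\nu+(\mu|_{S^c}-\nu)+\mu|_S=\mu$.
\end{proof}

The norm is not strictly convex, but under a constraint on its law it can be exchanged for a function that is.

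\begin{lemma}[positivity of the Jensen gap]\label{lem:positive}
Let $\phi(y):=\sqrt{1+\norm{y}^2}$ and $0<t<1$. If $\norm{f}$, $\norm{g}$, and $\norm{f_t}$ have the same law under $P$, then
\[
J_t(f,g)=\int\big((1-t)\phi(f)+t\phi(g)-\phi(f_t)\big)\,\dd P.
\]
In particular, $J_t(f,g)>0$ unless $f=g$.
\end{lemma}

\begin{proof}
The difference $\phi-\norm{\cdot}$ is a bounded function of the norm. Hence the two integrands differ by a bounded function with zero integral. The last claim follows from the strict convexity of $\phi$.
\end{proof}

All our constructions rest on one pair of Cauchy variables. The first assertion below is a special case of a result of \citet{pitman}; see also \citet{letac}.

\begin{lemma}[a segment of Cauchy variables]\label{lem:cauchy}
Let $C$ have law $\kappa$. Then $C_t:=(1-t)C-t/C$ has law $\kappa$ for every $t\in[0,1]$. Moreover, for $0<t<1$,
\[
\E\big[(1-t)|C_0|+t|C_1|-|C_t|\big]=\frac2\pi H(t).
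\]
\end{lemma}

\begin{proof}
For $0<t<1$, the map $c\mapsto(1-t)c-t/c$ is an increasing bijection from each open half-line onto $\R$. The preimages $c_-<0<c_+$ of $y$ satisfy $c_-+c_+=y/(1-t)$ and $c_-c_+=-t/(1-t)$. By the addition formula for the arctangent, the event $\{C_t\le y\}$ has probability
\[
\frac12+\frac{\arctan c_-+\arctan c_+}{\pi}=\frac12+\frac{\arctan y}{\pi}.
\]
The case $t=1$ follows by continuity. Since $C_0$ and $C_1$ have opposite signs, the variable under the expectation is $2\min\{(1-t)|C|,t/|C|\}$. Put $\gamma:=\sqrt{t/(1-t)}$. Using $\E[|C|\ind{|C|<u}]=\pi^{-1}\log(1+u^2)$ and $\Law(1/|C|)=\Law(|C|)$, the expectation equals
\[
\frac2\pi\big((1-t)\log(1+\gamma^2)+t\log(1+\gamma^{-2})\big)=\frac2\pi H(t).\qedhere
\]
\end{proof}

\section{The convex subsets of push-forward constraints}\label{sec:shape}

This section determines when a push-forward constraint contains a segment, and then when it is convex as a whole.

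\subsection{Radial-matching maps}\label{sec:radial}

Matching the mean of the squared norm is of no use when this mean is infinite. We match its law instead, and define the set of \emph{radial-matching maps}
\[
\Rad(P,Q):=\{f\in\G\mid\norm{f}_\sharp P=\mu_Q\}\supseteq\T(P,Q).
\]
When $Q$ has a finite second moment, $\Rad(P,Q)$ lies between $\T(P,Q)$ and the set studied by \citet{delara}. By Lemma~\ref{lem:realize}, both $\T(P,Q)$ and $\Rad(P,Q)$ are nonempty whenever $P$ is continuous. We first look at three simple cases.

\begin{example}[segments with and without a mean]\label{ex:simple}
Let $0<t<1$.
\begin{itemize}
\item[(i)] If $Q$ has a finite first moment and $[f,g]\subseteq\Rad(P,Q)$, then $J_t(f,g)=0$ by linearity of the integral. Hence $f=g$ by Lemma~\ref{lem:positive}.
\item[(ii)] If $P=\kappa\otimes\kappa$ and $Q=\kappa$, the two coordinate maps span a segment of $\T(P,Q)$.
\item[(iii)] If $P=Q=\kappa$, the maps $f(x)=x$ and $g(x)=-1/x$ span a segment of $\T(P,Q)$ by Lemma~\ref{lem:cauchy}. Since $\tau(\kappa)=2/\pi$, they satisfy $J_t(f,g)=H(t)\tau(Q)$.
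\end{itemize}
\end{example}

A segment can therefore exist only because $J_t$ cannot be integrated term by term. The same failure of linearity allows Cauchy variables to add up to a nonzero constant \citep{puccetti}. Our main theorem measures this failure exactly and shows that case (iii) is extremal.

\begin{theorem}[sharp nowhere convexity of the set of radial-matching maps]\label{thm:radial}
Let $P\in\Prob(\R^d)$, $Q\in\Prob(\R^p)$, and $0<t<1$.
\begin{itemize}
\item[(i)] If $[f,g]\subseteq\Rad(P,Q)$ and $f\neq g$, then
\[
0<J_t(f,g)\le H(t)\,\tau(Q).
\]
In particular, if $\tau(Q)=0$, then $\Rad(P,Q)$ and $\T(P,Q)$ are nowhere convex.
\item[(ii)] If $p\geq2$ and $\Rad(P,Q)\neq\emptyset$, then
\[
\sup\{J_t(f,g)\mid[f,g]\subseteq\Rad(P,Q)\}=H(t)\,\tau(Q),
\]
where $f=g$ is allowed. In particular, $\Rad(P,Q)$ is nowhere convex if and only if $\tau(Q)=0$.
\item[(iii)] If $p\geq2$, $Q$ is rotation invariant, and $\T(P,Q)\neq\emptyset$, then the conclusions of (ii) also hold with $\T(P,Q)$ in place of $\Rad(P,Q)$.
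\end{itemize}
\end{theorem}

The idea is to view $s\mapsto f_s(x)$ as a particle in uniform motion, and to test the constraint against a function equal to the norm inside a ball and to zero outside. Particles that stay in the ball contribute with one sign, by convexity. They must be compensated by particles that cross its boundary, and these force the radial density to be large there. A second test function gives the exact constant.

\begin{proof}[Proof of Theorem~\ref{thm:radial}(i)]
The lower bound is Lemma~\ref{lem:positive}. For the upper bound, we may assume that $\tau:=\tau(Q)<\infty$. We write $\E$ for integration against $P$ and set
\[
Z(s):=\norm{f_s},\qquad v:=\norm{g-f},\qquad m:=\min_{[0,1]}Z,\qquad M:=\max_{[0,1]}Z.
\]
For each $s\in[0,1]$, the variable $Z(s)$ has law $\mu_Q$. Each path $s\mapsto Z(s)$ is convex, $v$-Lipschitz, and smooth where it is positive. Its second derivative $Z''$ is a nonnegative measure. For $r>0$, let
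\[
S_r:=\{s\in(0,1)\mid Z(s)=r,\ Z'(s)\neq0\}.
\]
Since $Z^2$ is a polynomial of degree at most two, $S_r$ has at most two points, which depend measurably on $(x,r)$. For all but countably many $r$, almost surely $r\notin\{Z(0),Z(1),m\}$. In that case $S_r$ contains every solution of $Z(s)=r$ in $[0,1]$, and it is nonempty exactly when $m<r<M$. Steps 2 and 3 use only such levels $r$.

\emph{Step 1: counting the crossings.} We use the standard occupation-density computation \citep[see][]{geman}. Let $\theta\geq0$ be a bounded Borel function on $(0,1)$ and let $B\subseteq(0,\infty)$ be a Borel set. A change of variables on the intervals where $Z$ is strictly monotone gives
\[
\int_B\sum_{s\in S_r}\frac{\theta(s)}{|Z'(s)|}\,\dd r\le\int_0^1\theta(s)\ind{Z(s)\in B}\,\dd s.
\]
The right-hand side has expectation $\mu_Q(B)\int_0^1\theta$. An absolutely continuous measure dominated by a multiple of $\mu_Q$ is dominated by the same multiple of its absolutely continuous part. Therefore
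\begin{equation}\label{eq:crossing}
\E\sum_{s\in S_r}\frac{\theta(s)}{|Z'(s)|}\le q(r)\int_0^1\theta(s)\,\dd s\qquad\text{for almost every }r>0.
\end{equation}

\emph{Step 2: a first bound.} Define
\[
D:=Z(0)+Z(1)-2\int_0^1Z(s)\,\dd s=\int_{(0,1)}s(1-s)\,Z''(\dd s)\geq0.
\]
With $\psi_r(z):=z\ind{z<r}$, consider the truncated quantity
\[
\Delta_r:=\psi_r(Z(0))+\psi_r(Z(1))-2\int_0^1\psi_r(Z(s))\,\dd s.
\]
It is bounded, and $\E[\Delta_r]=0$ because the law of $Z(s)$ does not depend on $s$. If $M<r$, then $\Delta_r=D$. If $m>r$, then $\Delta_r=0$. If $m<r<M$, then $v>0$ and the set $\{s\mid Z(s)<r\}$ has length at most $2r/v$. Since $S_r\neq\emptyset$ and $|Z'|\le v$, we get in this last case
\[
\Delta_r\geq-\frac{4r^2}{v}\geq-4r^2\sum_{s\in S_r}\frac1{|Z'(s)|}.
\]
Taking expectations and using \eqref{eq:crossing} with $\theta=1$ yields $\E[D\ind{M<r}]\le4r^2q(r)$ for almost every $r$. By the definition of $\tau$, outside any given null set there are levels $r_n\uparrow\infty$ with $r_n^2q(r_n)\to\tau$. Monotone convergence gives
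\begin{equation}\label{eq:finite}
\E[D]\le4\tau<\infty.
\end{equation}

\emph{Step 3: the sharp bound.} Let $K\geq0$ be smooth and supported in $[\varepsilon,1-\varepsilon]$ for some $\varepsilon>0$. Set $\theta(s):=K(s)/(s(1-s))$, $\zeta(s):=(1-2s)\theta(s)$, and
\[
W_r:=\int_0^1\Big(K''(s)\min\{Z(s),r\}-r\,\zeta'(s)\ind{Z(s)>r}\Big)\,\dd s.
\]
This variable is bounded, and $\E[W_r]=0$ because $\int_0^1K''=\int_0^1\zeta'=0$. In the sense of distributions on $(0,1)$,
\[
\big(\min\{Z,r\}\big)''=\ind{Z<r}Z''-\sum_{s\in S_r}|Z'(s)|\,\delta_s,\qquad
\big(\ind{Z>r}\big)'=\sum_{s\in S_r}\sign(Z'(s))\,\delta_s.
\]
Integrating by parts, we find
\[
W_r=\int_{\{Z<r\}}K(s)\,Z''(\dd s)+\sum_{s\in S_r}\frac{\theta(s)}{|Z'(s)|}\Big(r(1-2s)Z'(s)-s(1-s)Z'(s)^2\Big).
\]
Adding $r^2$ inside the last bracket makes it factorize:
\begin{equation}\label{eq:identity}
W_r+r^2\sum_{s\in S_r}\frac{\theta(s)}{|Z'(s)|}=\int_{\{Z<r\}}K(s)\,Z''(\dd s)+\sum_{s\in S_r}\theta(s)e(s),
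\end{equation}
where
\[
e(s):=\frac{\big(r-sZ'(s)\big)\big(r+(1-s)Z'(s)\big)}{|Z'(s)|}.
\]

We claim that $e(s)\geq-D/\varepsilon$ for all $s\in S_r\cap[\varepsilon,1-\varepsilon]$. By the symmetry $s\mapsto1-s$, we may assume that $Z'(s)>0$. If $e(s)<0$, then $r<sZ'(s)$, and so $0<r+(1-s)Z'(s)<Z'(s)$. As $Z(0)\geq0$ and $Z(s)=r$,
\[
-e(s)\le sZ'(s)-r\le sZ'(s)-Z(s)+Z(0)=\int_{(0,s)}u\,Z''(\dd u)\le\frac D\varepsilon.
\]
The last inequality holds because $1-u\geq\varepsilon$ on $(0,s)$. This proves the claim.

Recall that $S_r$ has at most two points and is empty unless $M>r$. Combining the claim with \eqref{eq:crossing} and \eqref{eq:identity}, we obtain for almost every $r$
\[
\E\int_{\{Z<r\}}K(s)\,Z''(\dd s)\le r^2q(r)\int_0^1\theta(s)\,\dd s+\frac{2\sup\theta}{\varepsilon}\,\E\big[D\ind{M>r}\big].
\]
Let $r\uparrow\infty$ along such levels with $r^2q(r)\to\tau$. The last term tends to zero by \eqref{eq:finite}. Hence
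\begin{equation}\label{eq:sharp}
\E\int_{(0,1)}K(s)\,Z''(\dd s)\le\tau\int_0^1\frac{K(s)}{s(1-s)}\,\dd s.
\end{equation}
The function $K_t(s):=\min\{s(1-t),t(1-s)\}$ is an increasing limit of smooth nonnegative functions with compact support in $(0,1)$, so \eqref{eq:sharp} holds for $K_t$. Finally,
\[
\int_{(0,1)}K_t(s)\,Z''(\dd s)=(1-t)Z(0)+tZ(1)-Z(t),
\]
whose expectation is $J_t(f,g)$, while
\[
\int_0^1\frac{K_t(s)}{s(1-s)}\,\dd s=(1-t)\int_0^t\frac{\dd s}{1-s}+t\int_t^1\frac{\dd s}{s}=H(t).\qedhere
\]
\end{proof}

For the converse, we place the pair of Lemma~\ref{lem:cauchy} on random lines whose distances to the origin are spread over many scales.

\begin{proof}[Proof of Theorem~\ref{thm:radial}(ii) and (iii)]
By (i), it suffices to bound the supremum from below when $\tau(Q)>0$. Fix $0<c<\tau(Q)$ and $R>0$ such that $\mu_Q\geq c\,r^{-2}\ind{r>R}\,\dd r$. Let $U_1,U_2$ be the first two columns of a Haar-distributed orthogonal $p\times p$ matrix, independent of the variable $C$ of Lemma~\ref{lem:cauchy}. For $b>0$, define
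\[
\eta_b:=\Law\big(b(U_1+C_0U_2),\ b(U_1+C_1U_2)\big).
\]
The convex combinations of these two vectors are the $b(U_1+C_sU_2)$, $0\le s\le1$. They share one rotation-invariant law, and their norm $b\sqrt{1+C_s^2}$ has density $2b/(\pi r\sqrt{r^2-b^2})$ on $(b,\infty)$. By Lemmas~\ref{lem:positive} and~\ref{lem:cauchy}, applied to the real pair $(C_0,C_1)$, the Jensen gap at $t$ under $\eta_b$ equals $2bH(t)/\pi$.

Now fix $\Lambda>0$ and set
\[
\eta:=\frac{\pi c}{2(\Lambda+\log2)}\int_R^{Re^\Lambda}\eta_b\,\frac{\dd b}{b^2}.
\]
Under $\eta$, the norms of all convex combinations have the same density $n$. It vanishes on $(0,R]$, and for $r>R$
\begin{align*}
r^2n(r)&=\frac{c}{\Lambda+\log2}\int_R^{\min\{r,Re^\Lambda\}}\frac{\dd b}{b\sqrt{1-b^2/r^2}}\\
&\le\frac{c}{\Lambda+\log2}\left(\Lambda+\int_0^1\Big(\frac1{\sqrt{1-u^2}}-1\Big)\frac{\dd u}{u}\right)=c.
\end{align*}
Indeed, the last integrand has primitive $-\log(1+\sqrt{1-u^2})$. Thus $n(r)\,\dd r\le\mu_Q$. We apply Lemma~\ref{lem:realize}(ii) with $N=\norm{\cdot}$ and any $h\in\Rad(P,Q)$, and obtain a segment $[f,g]\subseteq\Rad(P,Q)$. Mass on the diagonal does not contribute to the Jensen gap, so
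\[
J_t(f,g)=\frac{\pi c}{2(\Lambda+\log2)}\int_R^{Re^\Lambda}\frac{2bH(t)}{\pi}\,\frac{\dd b}{b^2}=\frac{c\,\Lambda}{\Lambda+\log2}\,H(t).
\]
Letting $\Lambda\to\infty$ and $c\uparrow\tau(Q)$ proves (ii).

For (iii), let $\nu$ be the common image of $\eta$ under the maps $(y,z)\mapsto(1-s)y+sz$. It is continuous and rotation invariant. A rotation-invariant measure is the mixture of the uniform laws on spheres with respect to its radial law. Hence $n(r)\,\dd r\le\mu_Q$ implies $\nu\le Q$. We conclude in the same way, with $N$ the identity and $h\in\T(P,Q)$.
\end{proof}

\begin{remark}[scope of the criterion]
Integrating the radial density shows that
\[
\tau(Q)\le\liminf_{r\to\infty}\ r\,Q(\{\norm{y}>r\}).
\]
So $\tau(Q)=0$ if $Q$ has a finite first moment. No moment of lower order suffices, by Example~\ref{ex:simple}. The criterion goes well beyond tail bounds, however. It holds whenever $\mu_Q$ is singular. It also holds whenever $Q$ gives no mass to a sequence of open annuli going to infinity, no matter how thin the annuli or how heavy the tails.
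\end{remark}

\subsection{Real-valued transport maps}\label{sec:real}

We now take $p=1$. A particle on the line cannot go around a region of low density, so one may expect a lower bound on the density at every point, and not only near infinity. In fact, we can describe exactly which part of $Q$ can move along a segment.

\begin{theorem}[segments of real-valued transport maps]\label{thm:real}
Let $P\in\Prob(\R^d)$ and $Q\in\Prob(\R)$ be such that $\T(P,Q)\neq\emptyset$. For a nonzero measure $\nu$ on $\R$, the following are equivalent:
\begin{itemize}
\item[(i)] $\nu=f_\sharp(P|_{\{f\neq g\}})$ for some segment $[f,g]\subseteq\T(P,Q)$;
\item[(ii)] $\nu\le Q$, and $\nu=\sum_{n\geq1}c_n\kappa_{a_n,b_n}$ for some $c_n\geq0$, $a_n\in\R$, and $b_n>0$.
\end{itemize}
Consequently, $\T(P,Q)$ is nowhere convex if and only if $Q$ has no Cauchy minorant. It contains a segment whose endpoints differ $P$-almost everywhere if and only if $Q$ is a countable mixture of Cauchy laws.
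\end{theorem}

The proof uses a one-sided version of the test function of Step 2 above. On the line, it yields an exact formula for the density of $\nu$.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
Assume (ii). The measure $\eta:=\sum_nc_n\Law(a_n+b_nC_0,\,a_n+b_nC_1)$ gives no mass to the diagonal. By Lemma~\ref{lem:cauchy}, every convex combination of its two coordinates has distribution $\nu$. Lemma~\ref{lem:realize}(ii), with $N$ the identity, gives (i).

Assume (i), and let $P':=P|_{\{f\neq g\}}$. Clearly $\nu\le Q$. For every $s\in[0,1]$,
\begin{equation}\label{eq:moving}
(f_s)_\sharp P'=Q-f_\sharp(P|_{\{f=g\}})=\nu.
\end{equation}
Write $m:=\min\{f,g\}$, $M:=\max\{f,g\}$, and $I:=(m,M)$. Averaging \eqref{eq:moving} over $s$ shows that $\nu$ has the density
\[
\rho(y):=\int\frac{\ind{y\in I}}{M-m}\,\dd P'\in[0,+\infty].
\]
Since $I$ is open, $\rho$ is lower semicontinuous by Fatou's lemma. We claim that for all distinct $a,y\in\R$,
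\begin{equation}\label{eq:density}
(y-a)^2\rho(y)=\int\frac{|m-a|\,|M-a|}{M-m}\,\big|\ind{a\in I}-\ind{y\in I}\big|\,\dd P'.
\end{equation}
After a translation and possibly a reflection, we may assume that $a=0<y$. Let $\psi(u):=u\ind{0<u<y}$ and
\[
\Delta:=\psi(f)+\psi(g)-2\int_0^1\psi(f_s)\,\dd s=\psi(m)+\psi(M)-\frac2{M-m}\int_m^M\psi(u)\,\dd u.
\]
This function is bounded, and $\int\Delta\,\dd P'=0$ by \eqref{eq:moving}. As $\nu$ is continuous, $m,M\notin\{0,y\}$ holds $P'$-almost everywhere. Four cases remain.
\begin{itemize}
\item If $I$ contains neither $0$ nor $y$, then $\psi$ is affine on $[m,M]$ and $\Delta=0$.
\item If $I$ contains both, then $\Delta=-y^2/(M-m)$.
\item If $I$ contains only $0$, then $\Delta=M-M^2/(M-m)=|mM|/(M-m)$.
\item If $I$ contains only $y$, then $\Delta=m-(y^2-m^2)/(M-m)=(|mM|-y^2)/(M-m)$.
\end{itemize}
In each case, $\Delta+y^2\ind{y\in I}/(M-m)$ equals the integrand in \eqref{eq:density}. Integrating against $P'$ proves the claim.

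Since $P'\neq0$, there is a rational $a$ with $P'(a\in I)>0$. On the event $\{a\in I\}$, the definition of $\rho(y)$ accounts for the points where $y\in I$, and \eqref{eq:density} accounts for those where $y\notin I$. Adding the two, we get for every $y\in\R$
\[
\big(1+(y-a)^2\big)\rho(y)\geq\int_{\{a\in I\}}\frac{\min\{1,|m-a|\,|M-a|\}}{M-m}\,\dd P'>0.
\]
The right-hand side does not depend on $y$. Thus $\rho$ is lower semicontinuous and dominates a positive multiple of a Cauchy density. By Lemma~\ref{lem:poisson}, it is a countable sum of nonnegative multiples of Cauchy densities, which is (ii).

For the last two assertions, note that some nonzero $\nu$ satisfies (ii) exactly when $Q$ has a Cauchy minorant, and that $P(f\neq g)=1$ corresponds to $\nu=Q$.
\end{proof}

\begin{remark}[two variants]
The proof that (i) implies (ii) uses \eqref{eq:moving} only at $s=0$, at $s=1$, and on average over $s$. It therefore solves the problem of \citet{vanassche} under arbitrary dependence. There exist almost surely distinct variables $X,Y$ of law $Q$ such that a point drawn uniformly between them has law $Q$ if and only if $Q$ is a countable mixture of Cauchy laws.

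Theorem~\ref{thm:real} also treats the dimension left out of Theorem~\ref{thm:radial}(ii). For $p=1$, a nonempty $\Rad(P,Q)$ contains a segment with distinct endpoints if and only if $\mu_Q\geq c\mu_\kappa$ for some $c>0$. Indeed, multiplying such a segment by an independent uniform sign gives a segment of transport maps to the symmetrization of $Q$. The converse is Lemma~\ref{lem:realize}(ii) with $N=|\cdot|$ and $\eta=c\,\Law(C_0,C_1)$.
\end{remark}

Projecting onto lines carries Theorem~\ref{thm:real} to higher dimensions.

\begin{corollary}[projections and product targets]\label{cor:product}
Let $P\in\Prob(\R^d)$ and $Q\in\Prob(\R^p)$.
\begin{itemize}
\item[(i)] If the vectors $u$ for which $\langle u,\cdot\rangle_\sharp Q$ has no Cauchy minorant span $\R^p$, then $\T(P,Q)$ is nowhere convex.
\item[(ii)] If $Q=Q_1\otimes\cdots\otimes Q_p$ and $\T(P,Q)\neq\emptyset$, then $\T(P,Q)$ is nowhere convex if and only if no $Q_i$ has a Cauchy minorant.
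\end{itemize}
\end{corollary}

\begin{proof}
If $[f,g]\subseteq\T(P,Q)$, then $[\langle u,f\rangle,\langle u,g\rangle]\subseteq\T(P,\langle u,\cdot\rangle_\sharp Q)$. Under the assumption of (i), Theorem~\ref{thm:real} gives $\langle u,f-g\rangle=0$ for all $u$ in a basis, so $f=g$. This proves (i) and one implication of (ii). For the other, suppose that $Q_1\geq c\kappa$, say. Let $Y$ have law $Q_2\otimes\cdots\otimes Q_p$ and be independent of $C$. Then Lemma~\ref{lem:realize}(ii) applies with $N$ the identity and $\eta=c\,\Law((C_0,Y),(C_1,Y))$.
\end{proof}

\begin{example}[heavy-tailed targets]\label{ex:targets}
Let $P$ be continuous.
\begin{itemize}
\item[(i)] If $Q$ is the standard Student law on $\R^p$ with $\alpha>0$ degrees of freedom, then $q(r)$ is of order $r^{-1-\alpha}$ at infinity. By Theorems~\ref{thm:radial} and~\ref{thm:real}, $\T(P,Q)$ is nowhere convex exactly when $\alpha>1$.
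\item[(ii)] If $Q$ is carried by $[0,\infty)^p$, then $\T(P,Q)$ is nowhere convex, whatever the tails of $Q$.
\item[(iii)] The density $2y^2/(\pi(1+y^2)^2)$ has full support and Cauchy tails. Its single zero is enough to make $\T(P,Q)$ nowhere convex.
\end{itemize}
\end{example}

\begin{remark}[general multivariate targets]\label{rem:open}
For an arbitrary $Q$ with $p\geq2$, our criteria are sufficient for $\T(P,Q)$ to be nowhere convex, but they are not necessary. For instance, let $Q$ have radial law $\mu_\kappa$ and be spread evenly over three rays from the origin of $\R^2$ at mutual angles $2\pi/3$. Then $\tau(Q)>0$, and every nonzero projection of $Q$ has a Cauchy minorant. Yet if $[f,g]\subseteq\T(P,Q)$, then almost every path $s\mapsto f_s(x)$ stays in the support of $Q$, hence in a single ray. This gives $J_t(f,g)=0$, and so $f=g$.
\end{remark}

\subsection{The whole set of transport maps}\label{sec:whole}

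Although $\T(P,Q)$ may contain segments, it is never convex unless it is trivial. This answers the question of \citet{delara}.

\begin{corollary}[nonconvexity without moment assumptions]\label{cor:whole}
For all $P\in\Prob(\R^d)$ and $Q\in\Prob(\R^p)$, the set $\T(P,Q)$ is empty, a singleton, or nonconvex. In the last case it is not even star-shaped: for every $f\in\T(P,Q)$ there exists $g\in\T(P,Q)$ such that $[f,g]\not\subseteq\T(P,Q)$.
\end{corollary}

Discrete targets are covered by Theorem~\ref{thm:radial}. For the others, we exchange two bounded pieces of the target, on which the second-moment argument of \citet{delara} applies.

\begin{proof}[Proof of Corollary~\ref{cor:whole}]
Suppose that $\T(P,Q)$ has at least two elements, and let $f$ be one of them. If $Q$ is discrete, then $\tau(Q)=0$, and any other element $g$ works by Theorem~\ref{thm:radial}(i).

Otherwise, there are disjoint bounded Borel sets $B_1,B_2$ that contain no atom of $Q$ and satisfy $Q(B_1)=Q(B_2)>0$. By Lemma~\ref{lem:realize}(i), there is a Borel map $\sigma:\R^p\to\R^p$ that pushes $Q|_{B_1}$ to $Q|_{B_2}$, pushes $Q|_{B_2}$ to $Q|_{B_1}$, and is the identity outside $B:=B_1\cup B_2$. Then $g:=\sigma\circ f$ belongs to $\T(P,Q)$. It differs from $f$ almost everywhere on $A:=f^{-1}(B)$ and equals $f$ elsewhere. If $f_{1/2}$ belonged to $\T(P,Q)$, then $f$, $g$, and $f_{1/2}$ would all push $P|_A$ to $Q|_B$, which has bounded support. The parallelogram identity would give
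\[
\int_A\norm{f-g}^2\,\dd P=\int_A\big(2\norm{f}^2+2\norm{g}^2-4\norm{f_{1/2}}^2\big)\,\dd P=0,
\]
which contradicts $P(A)>0$.
\end{proof}

\section{Application to machine learning}\label{sec:learning}

A push-forward generative model is trained by minimizing a discrepancy between $f_\sharp P$ and $Q$ over a class $\F\subseteq\G$. Following \citet[Section 4.1]{delara}, we call $\Loss:\G\to[0,+\infty]$ a \emph{$\T(P,Q)$-loss} if it vanishes exactly on $\T(P,Q)$. These authors observed that such a loss cannot be convex when its zero set is not. Our results extend their conclusion to all targets, and they show what can be gained by restricting the class of models.

\begin{corollary}[convex losses for generative modeling]\label{cor:loss}
Let $P$ be continuous, let $Q$ not be a Dirac mass, and let $\Loss$ be a $\T(P,Q)$-loss.
\begin{itemize}
\item[(i)] The loss $\Loss$ is not convex on $\G$.
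\item[(ii)] Consider the following property: $\Loss$ is convex on some convex class $\F$ that contains two distinct transport maps. This property implies $\tau(Q)>0$. It is equivalent to $\tau(Q)>0$ if $p\geq2$ and $Q$ is rotation invariant. It is equivalent to $Q$ having a Cauchy minorant if $p=1$.
\end{itemize}
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:realize}(i), there is a pair $(f,g)$ with law $Q\otimes Q$. These are two distinct transport maps, so $\T(P,Q)$ is nonconvex by Corollary~\ref{cor:whole}. The zero set of a nonnegative convex function is convex, which proves (i). For the same reason, the property in (ii) makes $\F\cap\T(P,Q)$ a convex set with at least two elements. Conversely, $\Loss$ vanishes on any segment of $\T(P,Q)$, and is therefore convex on it. So the property holds exactly when $\T(P,Q)$ fails to be nowhere convex, and Theorems~\ref{thm:radial} and~\ref{thm:real} apply.
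\end{proof}

Take, for instance, a target with nonnegative coordinates, such as a vector of insurance losses with infinite mean. By Example~\ref{ex:targets}(ii), a convex formulation requires a class of models that contains at most one exact generator.

\section{Conclusion}

The nonconvexity of the set of transport maps requires no moment assumption. The absence of segments does require an assumption, and the right one is the failure of a Cauchy-type lower bound on a density. We identified it exactly for radial-matching maps in every dimension, and for transport maps to real-valued, rotation-invariant, or product targets.

One case remains open: a necessary and sufficient condition for $\T(P,Q)$ to contain a segment when $Q$ is an arbitrary multivariate law. Remark~\ref{rem:open} shows that such a condition must take the geometry of the support into account. All the segments built here come from mixtures of Cauchy laws carried by lines, and we do not know whether $Q$ must always dominate such a mixture.

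\appendix

\section{Sums of Cauchy densities}\label{sec:appendix}

The representation of positive functions as sums of Poisson kernels is classical; see \citet{bonsall} and \citet{hayman} for much finer results. We include a proof of the form used in Theorem~\ref{thm:real}.

\begin{lemma}[decomposition into Cauchy densities]\label{lem:poisson}
Let $k_{a,b}$ denote the density of $\kappa_{a,b}$. If $\rho:\R\to[0,+\infty]$ is lower semicontinuous and $\rho\geq c\,k_{0,1}$ for some $c>0$, then $\rho=\sum_{n\geq1}c_nk_{a_n,b_n}$ pointwise, for some $c_n\geq0$, $a_n\in\R$, and $b_n>0$.
\end{lemma}

\begin{proof}
Identify $\R\cup\{\infty\}$ with the unit circle through $y\mapsto(y-i)/(y+i)$. The ratios $k_{a,b}/k_{0,1}$ then become the Poisson kernels of the unit disc. Let $\mathcal{K}$ be the set of their finite nonnegative combinations. The Poisson integrals of a continuous function converge to it uniformly, and each of them is a uniform limit of Riemann sums. Hence every nonnegative continuous function on the circle is a uniform limit of elements of $\mathcal{K}$.

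Let $u$ be continuous and strictly positive on the circle. Approximating $3u/4$ within $(\min u)/8$ gives $w\in\mathcal{K}$ with $0<u-w\le u/2$. Repeating this with $u-w$ in place of $u$ expresses $u$ as a series of elements of $\mathcal{K}$.

Finally, extend $h:=\rho/k_{0,1}$ by $h(\infty):=c$. This function is lower semicontinuous on the circle and at least $c$. It is thus the pointwise limit of a nondecreasing sequence of continuous functions $h_j\geq c$, $j\geq0$. The sequence $(1-2^{-j})h_j$ starts at zero and increases strictly to $h$. So $h$ is a series of strictly positive continuous functions, and each of them is a series of elements of $\mathcal{K}$. Multiplying by $k_{0,1}$ ends the proof.
\end{proof}

\end{document}
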